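# The Price of a Plug-In Scale for Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Polson and Scott warned that plugging an estimated global scale into a shrinkage prior may fail to approximate the fully Bayesian analysis, even in the limit. This paper studies the size of that failure for the three priors they compared, in the problem of $p$ normal means with known variance. For the horseshoe with a half-Cauchy prior on the scale, the marginal maximum-likelihood plug-in rule has posterior regret at most $\{2+o(1)\}\log p$ relative to an oracle who knows the scale. The bound holds for every data set, including those on which the estimated scale collapses to zero. A matching lower bound holds for all estimators, the fully Bayesian one included. The largest squared distance between the Bayes and plug-in estimates has exact order $\log p$, and no other choice of plug-in scale reduces this order. For the double-exponential prior, the largest squared distance is at least a constant multiple of $p$, however the scale is chosen. For the Strawderman–Berger discrete mixture with unknown weight and slab scale, it is infinite for every $p\ge2$, and both estimators have unbounded risk over vectors with two nonzero entries.

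*Keywords:* double-exponential prior; empirical Bayes; horseshoe prior; marginal likelihood; regret.

## 1 Introduction

### 1.1 Bayes and plug-in rules

Let $y\sim N(\theta,I)$ in $p$ dimensions. The horseshoe model of Carvalho, Polson and Scott (2008) is

$$(\theta_i\mid\lambda_i,\tau)\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i\sim C^+(0,1),\qquad \tau\sim C^+(0,1),$$

with independent half-Cauchy scales. Write $m_\tau$ for the marginal density of one observation given $\tau$. Write $T_\tau(y)=E(\theta\mid y,\tau)$, a rule that acts coordinatewise, and put $T_0=0$. The fully Bayesian and empirical-Bayes estimators are

$$\hat\theta^{FB}=E\{T_\tau(y)\mid y\},\qquad \hat\theta^{EB}=T_{\hat\tau}(y),\qquad \hat\tau=\arg\max_{\tau\ge0}\prod_{i=1}^p m_\tau(y_i).$$

In their Section 6, Carvalho et al. give two reasons to distrust the second estimator. The maximizer $\hat\tau$ can equal zero. Moreover, as they illustrate with the double-exponential prior, integrating over a scale and estimating it produce penalties of different functional forms for all $p$. They leave open whether the resulting answers agree asymptotically. Piironen and Vehtari (2017) likewise advise against the plug-in rule.

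Later comparisons rest on assumptions about the data. Kass and Steffey (1989) justify plug-in means by a Laplace approximation at a regular interior mode. Petrone, Rousseau and Scricciolo (2014), Rousseau and Szabó (2017) and Rizzelli, Rousseau and Petrone (2024) study merging or contraction under a true distribution. Scott and Berger (2010) exhibit a lasting discrepancy in variable selection.

The closest work is that of van der Pas, Szabó and van der Vaart (2017). They restrict $\tau$ to $[1/p,1]$ and prove that both horseshoe posteriors contract at near-minimax rates when $\theta$ is sparse. They also find that the two procedures behave alike in simulations. Contraction bounds, however, control the distance between the procedures only at the order of the estimation error itself.

We make no assumption on $y$ and place no restriction on $\hat\tau$. The *posterior regret* of an estimate $d$ is its excess posterior expected loss over that of an oracle who knows $\tau$:

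$$\mathcal R(d,y)=E\{\|\theta-d\|^2-\|\theta-T_\tau(y)\|^2\mid y\}=E\{\|T_\tau(y)-d\|^2\mid y\}.$$

This is the usual empirical-Bayes regret, taken conditionally on the data. It satisfies

$$\mathcal R(d,y)=\mathcal R(\hat\theta^{FB},y)+\|d-\hat\theta^{FB}\|^2.\tag{1}$$

### 1.2 The horseshoe bound

**Theorem 1.** *The following hold under the horseshoe model above.*

*(a) For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $p$ and all $y\in\mathbb R^p$,*
$$\|\hat\theta^{EB}-\hat\theta^{FB}\|^2\le\mathcal R(\hat\theta^{EB},y)\le(2+\epsilon)\log p+C_\epsilon .$$

*(b) As $p\to\infty$, $\ \sup_y\inf_d\mathcal R(d,y)\ge\{2-o(1)\}\log p$.*

*(c) As $p\to\infty$, for some constant $c>0$,*
$$\sup_y\|\hat\theta^{EB}-\hat\theta^{FB}\|^2\ge\{4/\pi-o(1)\}\log p,\qquad \sup_y\inf_{\tau\ge0}\|T_\tau(y)-\hat\theta^{FB}\|^2\ge c\log p.$$

*Proof.* See Section 3. □

The smallest attainable worst-case regret is therefore asymptotic to $2\log p$, and the plug-in rule attains it. The second bound in (c) covers every method of choosing a single $\tau$, cross-validation included.

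**Corollary 2.** *For any $\theta$ and any distribution of $y$ with finite second moments, the root mean-squared errors of the two horseshoe estimators differ by at most $\{(2+\epsilon)\log p+C_\epsilon\}^{1/2}$. Under $N(\theta,I)$ with $p$ fixed, both have risk bounded in $\theta$.*

The minimax risk over vectors with $s$ nonzero entries is asymptotic to $2s\log(p/s)$ when $s\to\infty$ and $s/p\to0$ (Donoho et al., 1992). In that regime the two maximal risks are thus asymptotically equal, constants included.

The other two priors in the simulations of Carvalho et al. behave very differently.

- Under the double-exponential prior, the Bayes estimate can lie at squared distance $cp$ from every plug-in estimate (Theorem 7).
- Under their discrete mixture, the distance between the Bayes and marginal maximum-likelihood estimates is unbounded even for $p=2$ (Theorem 8).

Throughout, $c$ and $C$ denote positive constants whose values may change, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

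## 2 The Horseshoe Likelihood

The idea behind Theorem 1(a) is that $T_\tau(y)$ can move quickly in $\tau$ only where the log-likelihood is strongly curved. This section makes that precise.

### 2.1 A representation of the marginal density

Consider a single observation $y$, and put

$$z=\frac{y^2}2,\quad s=\tau\lambda,\quad \kappa=\frac1{1+s^2},\quad w=1-\kappa,\quad u=\frac{\tau^2}{\tau^2+s^2}=\frac{\tau^2\kappa}{1-\kappa+\tau^2\kappa}.$$

In this section and the Appendix, $E$ and Cov refer to the posterior given $(y,\tau)$, and $E_0$ is the case $y=0$. Define the Poisson integral

$$P[H](\tau)=\frac2\pi\int_0^\infty H(s)\frac{\tau}{\tau^2+s^2}\,ds .$$

With $F_y(s)=\kappa^{1/2}e^{-z\kappa}$, we have

$$M(y,\tau):=\sqrt{2\pi}\,m_\tau(y)=P[F_y](\tau)=\frac\tau\pi\int_0^1\frac{e^{-z\kappa}\,d\kappa}{(1-\kappa)^{1/2}(1-\kappa+\tau^2\kappa)}.\tag2$$

The last integrand is the unnormalized posterior density of $\kappa$. The function $F_y$ and all its derivatives are square-integrable over $s\in\mathbb R$. Hence $M$ is smooth on $\mathbb R\times[0,\infty)$, and Laplace's equation gives $\partial_\tau^2M(y,0)=-F_y''(0)$.

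A dot will denote differentiation in $\log\tau$. One such derivative multiplies the Poisson kernel by $1-2u$, and two multiply it by $1-8u+8u^2$. The score $R=\dot M/M$ therefore satisfies

$$R=1-2Eu,\qquad \dot R=8Eu^2-4Eu-4(Eu)^2,\qquad \partial_yR=2y\operatorname{Cov}(\kappa,u).\tag3$$

Since $u$ increases with $\kappa$, the score increases strictly with $|y|$, and its limit is 1.

At $y=0$, elementary integration gives

$$M_0(\tau):=M(0,\tau)=\frac2\pi\frac{\arccos\tau}{\sqrt{1-\tau^2}}=\frac2\pi\int_0^\infty\frac{dv}{\tau+\cosh v},\tag4$$

where the middle expression is continued analytically past $\tau=1$. We replace $\tau$ by the parameter

$$x=-\log M_0(\tau)\in[0,\infty),\qquad\text{and write}\qquad k=\dot x=-R(0,\tau)\in(0,1).$$

As $\tau\to0$, both $x$ and $k$ are asymptotic to $2\tau/\pi$. As $\tau\to\infty$, we have $x\sim\log\tau$, $1-k\sim1/\log\tau$ and $\dot k\to0$.

The score and observed information for $x$ are

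$$\alpha=\partial_x\log M=\frac Rk,\qquad J=-\partial_x\alpha=\frac{R\dot k/k-\dot R}{k^2}.\tag5$$

As $|y|$ grows, $\alpha$ increases from $-1$ to $1/k$. The identity $T_\tau(y)=y+\partial_y\log M$ (Masreliez, 1975) gives

$$\partial_xT_\tau(y)=\partial_y\alpha.\tag6$$

In particular, $|T_\tau(y)|$ is nondecreasing in $\tau$. Finally, (2) gives

$$\frac{e^zM}{M_0}=E_0e^{zw}=1+\frac{\tau}{\pi M_0}\int_0^1\frac{(e^{zw}-1)\,dw}{w^{1/2}\{w+\tau^2(1-w)\}}.\tag7$$

At $\tau=0$, therefore, $\alpha=g(z)-1$, where

$$g(z)=\frac12\int_0^1(e^{zw}-1)w^{-3/2}dw=\sum_{n\ge1}\frac{z^n}{(2n-1)\,n!}.$$

### 2.2 A lower bound on the information

We need two facts about $M_0$.

**Lemma 3.** *(a) For all $\tau>0$, $\ \dot k\ge k(1-k)^2$.*

*(b) For $-1<\gamma\le1$ there is a positive continuous function $H_\gamma$ with $P[H_\gamma]=e^{\gamma x}$. For every $y$, the ratio $F_y/H_\gamma$ is strictly increasing and then strictly decreasing in $s$. The increasing part may be absent.*

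*Proof.* See Appendix A. □

The next lemma is a sign-change argument of the kind developed by Karlin (1968).

**Lemma 4.** *Let $D\not\equiv0$ be continuous on $(0,\infty)$, nonnegative on some interval and nonpositive off it, with $P[|D|]<\infty$. Let $a\ge0$ and $G=P[D]-a\tau$. At any $\tau>0$ where $G=\dot G=0$, we have $\ddot G<0$.*

*Proof.* Treat $-a\tau$ as a point mass at $u=0$. Then $G$, $\dot G$ and $\ddot G$ are the integrals of $1$, $1-2u$ and $1-8u+8u^2$ against a signed measure $\nu$ on $[0,1]$. This measure is nonnegative on some interval $(u_1,u_2)$ and nonpositive elsewhere. By assumption it annihilates linear functions of $u$. Hence
$$\ddot G=8\int(u-u_1)(u-u_2)\,d\nu<0.\qquad\square$$

**Proposition 5.** *For $y\ne0$ and $\tau\ge0$, we have $J>0$. If in addition $\alpha\ge1$, then $J\ge(\alpha-1)^2$.*

*Proof.* Fix $\tau>0$, and first suppose that $\alpha\le1$ at this point. Take $\gamma$ equal to this value of $\alpha$, and choose $b>0$ so that $M-be^{\gamma x}=P[F_y-bH_\gamma]$ vanishes at the point. Its derivative also vanishes there. Lemmas 3(b) and 4 give $\partial_x^2M<\alpha^2M$, which says that $J>0$.

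Next suppose that $\alpha\ge1$. Write $R=(1-q)k+q$ with $0\le q<1$. Choose $a$ and $b$ so that $be^x=(1-q)M$ and $a\tau=qM$ at the given point. Then $M-be^x-a\tau$ has a double zero there, and Lemma 4 gives

$$\ddot M/M<(1-q)(k^2+\dot k)+q.$$

Substituting into (5) and using Lemma 3(a),

$$k^2J>q\dot k/k-q(1-q)(1-k)^2\ge q^2(1-k)^2=(R-k)^2 .$$

Thus $J>(\alpha-1)^2$.

It remains to treat $\tau=0$. Put $c_0=4/\pi^2$. Since $\partial_\tau^2M/M=1-2z$ and $\partial_\tau M/M=(2/\pi)(g-1)$ there, the chain rule gives

$$c_0J=2z-g(1+c_0-c_0g).$$

Now $g\le e^z-1$ implies $2z\ge4g/(2+g)$. Also

$$(2+g)(1+c_0-c_0g)\le2(1+c_0)+\frac{(1-c_0)^2}{4c_0}<4.$$

So $J>0$. The bound $J\ge(\alpha-1)^2$ extends to $\tau=0$ by continuity. □

### 2.3 Information and the movement of the estimate

For $y\in\mathbb R^p$, let $L(x)=\sum_i\log M(y_i,\tau)$. By Proposition 5, $L$ is strictly concave unless $y=0$, in which case $L=-px$. Since $L\le-px$ always, there is a unique maximizer $\hat x\ge0$.

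**Lemma 6.** *For each $\epsilon>0$ there is a constant $C$ such that, with*
$$K(x)=(2+\epsilon)\log_+(1/x)+C(1+x)^{-2},$$
*the following holds for all $p$, all $y\in\mathbb R^p$ and all $x>0$:*
$$\|\partial_xT_\tau(y)\|^2\le K(x)\big[-L''(x)+p\,1\{L'(x)<-p/2\}\big].$$

*Proof.* See Appendix A. □

The logarithm in $K$ produces the constant 2 in Theorem 1. The integrability of $K$ is what allows arbitrarily large observations.

## 3 Regret under the Horseshoe

### 3.1 The upper bound

*Proof of Theorem 1(a).* The prior density of $x$ is $h=2\tau/\{\pi k(1+\tau^2)\}$. It is smooth and positive on $[0,\infty)$, and $h'/h\to-1$ at infinity. Hence $|h'/h|\le B$ for some constant $B$, and $h(x')\le Ch(x)$ whenever $x'\ge x$.

Let $f\propto e^Lh$ be the posterior density of $x$. Put

$$G(x)=\int_{\hat x}^xK,\qquad K_1=\int_0^\infty K,\qquad x_1=\inf\{x\ge0:L'(x)<-p/2\}\ge\hat x.$$

Either $L'(\hat x)=0$, or $\hat x=0$ and $L'(0)\le0$. In both cases $|L'(x)-L'(\hat x)|\le|L'(x)|$ and $GL'\le0$. By the Cauchy–Schwarz inequality and Lemma 6,

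$$\|T_\tau-T_{\hat\tau}\|^2\le|G(x)|\,\Big|\int_{\hat x}^x\frac{\|\partial_xT\|^2}{K}\Big|\le-G(x)L'(x)+K_1\,p\,(x-x_1)_+.\tag8$$

For the first term, integrate $(Gf)'=(K+GL'+Gh'/h)f$ over $(0,\infty)$. The result is $-G(0)f(0)\ge0$, so

$$E(-GL'\mid y)\le E(K\mid y)+K_1B.$$

Since $(\log f)'\ge-(p+B)$, we have $1\ge\int_x^\infty f\ge f(x)/(p+B)$ for every $x$. A density bounded by $p+B$ satisfies $E\{\log_+(1/x)\mid y\}\le\log(p+B)+1$. The first term of (8) thus has posterior mean at most $(2+\epsilon)\log p+C_\epsilon$.

For the second term, $f(x+r)\le Ce^{-pr/2}f(x)$ when $x>x_1$ and $r>0$. Hence $\Pr(x>x_1+r\mid y)\le Ce^{-pr/2}$, and $p\,E\{(x-x_1)_+\mid y\}\le2C$.

This bounds the regret, and (1) bounds the distance. □

*Proof of Corollary 2.* The first claim is the triangle inequality.

For the second, recall from Carvalho et al. (2008, Section 2.2) that $b_\tau=\sup_{y\in\mathbb R}|y-T_\tau(y)|$ is finite for $\tau>0$. By (6), it is nonincreasing in $\tau$. Choose $\tau_p>0$ with $1/k(\tau_p)>p$, and then $Y$ with $\alpha(Y,\tau_p)>p$.

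If $\max_i|y_i|\ge Y$, then $L'>0$ at $\tau_p$, so $\hat\tau>\tau_p$. Otherwise no coordinate is moved by more than $Y$. In either case $|y_i-\hat\theta_i^{EB}|\le\max(b_{\tau_p},Y)$. So $\hat\theta^{EB}$ has bounded risk, and the first claim transfers this to $\hat\theta^{FB}$. □

### 3.2 The lower bounds

*Proof of Theorem 1(b) and (c).* Fix $a_1,\dots,a_n>0$. For $j\le n$, choose $y_j>0$ with $g(y_j^2/2)=a_jp$, and set the other observations to zero. Since $\log g(z)\sim z$, we have $y_j^2\sim2\log p$.

Put $\xi=px$. The probability density $(e^{zw}-1)w^{-3/2}/\{2g(z)\}$ on $(0,1)$ concentrates at $w=1$ as $z\to\infty$. Apply this in (7), and in the same integral with an extra factor $w$, noting that $E_0w\to0$ as $\tau\to0$. For fixed $\xi$, as $p\to\infty$,

$$L(x)-L(0)\to-\xi+\sum_{j\le n}\log(1+a_j\xi),\qquad \frac{T_\tau(y_j)}{y_j}\to W_j(\xi):=\frac{a_j\xi}{1+a_j\xi}.$$

The log-likelihoods are concave in $\xi$, and their limit tends to $-\infty$. They are therefore eventually bounded above by $C-c\xi$. By dominated convergence, the posterior of $\xi$ converges in total variation to the density proportional to

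$$e^{-\xi}\prod_{j\le n}(1+a_j\xi).\tag9$$

With moments taken under (9), it follows that

$$\frac{\mathcal R(\hat\theta^{FB},y)}{2\log p}\to\sum_j\operatorname{Var}W_j,\qquad \frac{\hat\theta_j^{FB}}{\sqrt{2\log p}}\to EW_j.$$

Now take every $a_j=(1+b/\sqrt n)/n$ with $b\ge0$, put $\xi=\sqrt n\,V$, and let $n\to\infty$. The logarithm of (9) tends to $bV-V^2/2$, and $\sqrt n\,W_j\to V$. Concavity again provides domination, and $\sqrt n\,W_j\le2V$ for large $n$. Hence

$$\sum_j\operatorname{Var}W_j\to\operatorname{Var}V,\qquad \sum_j(EW_j)^2\to(EV)^2,$$

where $V$ is now $N(b,1)$ conditioned to be positive. As $b\to\infty$, $\operatorname{Var}V\to1$. With (1), this proves (b).

If $b=0$, then $L'(0)=\sum_jg(y_j^2/2)-p=0$. So $\hat\tau=0$ and $\hat\theta^{EB}=0$. Since $(EV)^2=2/\pi$ in this case, the first bound in (c) follows.

For the second bound, take $n=2$, $a_1=1$ and $a_2=2$. Then $(W_1,W_2)$ lies on the graph of the strictly concave function $W\mapsto2W/(1+W)$, $0\le W\le1$. By Jensen's inequality, $(EW_1,EW_2)$ is at positive distance from this graph.

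Any sequence of plug-in values has a subsequence along which $\xi$ converges in $[0,\infty]$. By monotonicity in $\tau$, the pair of weights $T_\tau(y_j)/y_j$ then converges to a point of the graph. This proves the bound. □

## 4 Comparison with Other Bayes Rules

### 4.1 The double-exponential prior

Now give the $\theta_i$ the density $e^{-|\theta|/\tau}/(2\tau)$, keep the half-Cauchy prior on $\tau$, and define $m_\tau$, $T_\tau$ and $\hat\theta^{FB}$ accordingly. Here a large discrepancy occurs with a probability that is only polynomially small under the sampling model.

**Theorem 7.** *Fix $\epsilon_1\in(0,1)$. Under the double-exponential model there is a constant $c>0$ and, for every large $p$, a vector $\theta$ with at most $\epsilon_1p$ nonzero entries, such that*
$$\Pr\nolimits_\theta\Big\{\inf_{\tau\ge0}\|T_\tau(y)-\hat\theta^{FB}\|^2\ge cp\Big\}\ge c/\sqrt p .$$

Every plug-in rule therefore has worst-case squared distance at least $cp$ from the Bayes rule, and expected squared distance at least $c^2\sqrt p$ at this $\theta$. On the same event every estimate has regret at least $cp$, by (1).

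*Proof.* We construct two competing modes, show that no single scale imitates their average, and then balance them.

*Step 1: two modes.* Let $\ell(y,\tau)=\log\{m_\tau(y)/\varphi(y)\}$. This is the logarithm of the prior mean of $\cosh(\theta y)e^{-\theta^2/2}$. Put $\Lambda(\mu,\tau)=E\ell(\mu+Z,\tau)$ for $Z\sim N(0,1)$. Put $D(\tau)=-\Lambda(0,\tau)$, a Kullback–Leibler divergence.

Jensen's inequality and $\log\cosh t\ge t^2/2-t^4/12$ give

$$\ell(y,\tau)\ge\tau^2(y^2-1)-2\tau^4y^4.\tag{10}$$

Hence $D(\tau)\le6\tau^4$. Conversely, $D=E\{e^{\ell(Z,\tau)}-1-\ell(Z,\tau)\}$ and $\ell(y,\tau)/\tau^2\to y^2-1$. Fatou's lemma gives $\liminf_{\tau\to0}D(\tau)/\tau^4\ge1$.

For a large constant $A$, put $\tau_1=1/(2A)$ and $\tau_2=2/A$. Then $D(\tau_2)\le C_0D(\tau_1)$ with $C_0$ independent of $A$. By Jensen's inequality,

$$\Lambda(A,\tau)\le-\log(1-\tau^2A^2)<1\qquad(\tau\le\tau_1).$$

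By convexity of $\ell$ in $y$, and by keeping only $\theta\in[A/2,A/2+1]$ in the prior mean,

$$\Lambda(A,\tau_2)\ge\ell(A,\tau_2)\ge A^2/8.$$

Let $\Lambda_\epsilon=\epsilon\Lambda(A,\cdot)-(1-\epsilon)D$. For large $A$, the point $\tau_1$ maximizes no $\Lambda_\epsilon$ with $0<\epsilon\le1$. If it did, $\Lambda_\epsilon(\tau_1)\ge\Lambda_\epsilon(0)=0$ would give $(1-\epsilon)D(\tau_1)\le\epsilon$. We would then have the contradiction

$$\Lambda_\epsilon(\tau_2)\ge\epsilon(A^2/8-C_0)>\epsilon>\Lambda_\epsilon(\tau_1).$$

Fix $A$ so large that also $\Lambda_{\epsilon_1}(\tau_2)>1$. All maximizers of $\Lambda_{\epsilon_1}$ then exceed $\tau_1$. For a small enough $\epsilon_0>0$, all maximizers of $\Lambda_{\epsilon_0}$ lie below $\tau_1$.

By (10), zero is not a maximizer when $\epsilon>0$. Since $m_\tau\le1/(2\tau)$, the maximizers are uniformly bounded. So the maximizers for $\epsilon\in[\epsilon_0,\epsilon_1]$ form a compact subset of $(0,\infty)\setminus\{\tau_1\}$. Let $\mathcal K\subset(0,\infty)\setminus\{\tau_1\}$ be a compact neighborhood of it.

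*Step 2: no single scale suffices.* Let $\mathcal Q$ be the weakly compact set of distributions $Q$ on $\mathcal K$ with $1/3\le Q(\tau>\tau_1)\le4/5$. Put $T_\infty(y)=y$. We claim that

$$\inf_{Q\in\mathcal Q,\ \sigma\in[0,\infty]}E\Big\{\int T_\tau(Z)\,dQ(\tau)-T_\sigma(Z)\Big\}^2>0.\tag{11}$$

By continuity and compactness, it suffices to rule out $\int T_\tau\,dQ\equiv T_\sigma$. With $b=1/\tau$, direct calculation gives

$$T_\tau(y)=y-b+2b\Pr(\theta<0\mid y,\tau),\qquad \Pr(\theta<0\mid y,\tau)\sim\varphi(y-b)/y,$$

as $y\to\infty$, uniformly on $\mathcal K$. Equality would first force $1/\sigma=\int b\,dQ$. Since $Q$ is nondegenerate, it then gives positive mass to values of $b$ strictly above $1/\sigma$. These make the positive remainder of the mixture of larger order than that of $T_\sigma$, a contradiction. This proves (11).

*Step 3: balancing.* For $r\in[\epsilon_0p,\epsilon_1p-1]$, let $\theta(r)$ have $\lfloor r\rfloor$ entries equal to $A$, one equal to $(r-\lfloor r\rfloor)A$, and the rest zero.

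Consider the functions $\ell(y,\tau)$ for bounded $\tau$, and $T_\tau(y)T_\sigma(y)$ for $\tau,\sigma\in[0,\infty]$. They are jointly continuous and bounded in absolute value by $C(1+y^2)$. Finite bracketing and Chebyshev's inequality show that their sample averages are uniformly within any fixed tolerance of their means, except with probability $O(1/p)$. Large $\tau$ is handled by $m_\tau\le1/(2\tau)$. Uniformly in $r$, therefore, the following hold with probability $1-O(1/p)$:

- $\|y\|\le C\sqrt p$;
- the posterior probability of $\tau\notin\mathcal K$ is at most $e^{-cp}$;
- $\|\int T_\tau(y)\,dQ-T_\sigma(y)\|^2\ge cp$ for all $Q\in\mathcal Q$ and all $\sigma$, by (11) applied to the null coordinates.

Let $S(y)=\Pr(\tau>\tau_1\mid y)$. By Step 1, $S$ tends in probability to 0 at the left end of the range of $r$, and to 1 at the right end. By continuity, some $r$ has $\Pr_{\theta(r)}(S\le1/2)=1/2$.

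The Gaussian isoperimetric inequality (Borell, 1975) says that the $\eta$-neighborhood of a set of probability $1/2$ has probability at least $\Phi(\eta)$. Moreover, $\nabla S=\operatorname{Cov}\{1(\tau>\tau_1),T_\tau\mid y\}$ has norm at most $\|y\|$. Take $\eta$ to be a small multiple of $p^{-1/2}$. Then, with probability at least

$$\Phi(\eta)-1/2-O(1/p)\ge c/\sqrt p,$$

the three properties above hold and $1/2<S\le3/4$.

On this event, the posterior conditioned on $\mathcal K$ is some $Q\in\mathcal Q$. The distance from $\hat\theta^{FB}$ to $\int T_\tau\,dQ$ is at most $2e^{-cp}\|y\|$. The third property completes the proof. □

### 4.2 The discrete mixture

The benchmark in Carvalho et al. (2008, Sections 3.3 and 4.1) is a two-group model with a Strawderman–Berger slab. With unit error variance, it sets $\theta_i=0$ with probability $1-q$, and otherwise draws

$$(\theta_i\mid\kappa_i)\sim N\Big(0,\frac{1+\tau^2}{2\kappa_i}-1\Big),\qquad\kappa_i\sim\mathrm{Be}(1/2,1).$$

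The fully Bayesian version takes $q$ uniform, and gives $\tau$ a Cauchy prior of location and scale 1, restricted to $\tau\ge1$. The empirical-Bayes version maximizes the marginal likelihood over $q\in[0,1]$ and $\tau\ge1$.

**Theorem 8.** *Fix $p\ge2$. Under this model, each of*
$$E_\theta\|\hat\theta^{EB}-\hat\theta^{FB}\|^2,\qquad E_\theta\|\hat\theta^{EB}-\theta\|^2,\qquad E_\theta\|\hat\theta^{FB}-\theta\|^2$$
*is unbounded over vectors $\theta$ with two nonzero entries.*

*Proof.* Constants here may depend on $p$. With $v^2=(1+\tau^2)/2$, the predictive density under the slab is

$$f_\tau(y)=\frac1{2v\sqrt{2\pi}}\int_0^1e^{-\kappa y^2/(2v^2)}d\kappa\asymp\frac{\tau}{\tau^2+y^2}.$$

It satisfies $|f_\tau'/f_\tau|\le\sqrt2$. So each estimate of $\theta_2$ equals the corresponding posterior inclusion probability times $y_2+O(1)$.

Take $\theta=(A,B,0,\dots,0)$ with $A,B\to\infty$. Work on the event $\max_i|y_i-\theta_i|\le1$, whose probability is a positive constant. Split the likelihood as

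$$\prod_i\{(1-q)\varphi(y_i)+qf_\tau(y_i)\}=L_{\rm in}+L_{\rm out},$$

according to whether the second observation comes from the slab or from the point mass. For all $q$ and $\tau$,

$$L_{\rm in}\le C\{\varphi(y_1)+\tau/A^2\}/\tau\le C/A^2.$$

At $q=1/2$ and $\tau=A$, we have $L_{\rm out}\ge c\varphi(y_2)/A$. Integrating against the hyperprior gives

$$\int L_{\rm out}\asymp\frac{\varphi(y_2)\log A}{A^2},\qquad \frac{c}{A^2B^2}\le\int L_{\rm in}\le\frac C{A^2},$$

where the lower bound for $\int L_{\rm in}$ comes from $\tau\in[1,2]$.

First let $B^2=\log A$, so that $\varphi(y_2)=A^{-1/2+o(1)}$. At any maximizer of the likelihood, the inclusion probability of the second coordinate is at most $A^{-1/2+o(1)}$. Hence $\hat\theta_2^{EB}\to0$. The fully Bayesian exclusion probability is also at most $A^{-1/2+o(1)}$, so $\hat\theta_2^{FB}=B+O(1)$. The first two quantities therefore diverge.

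Next let $B^2=\log\log A$. The fully Bayesian inclusion probability is now at most $(\log A)^{-1/2+o(1)}$. Hence $\hat\theta_2^{FB}\to0$, and the third quantity diverges. □

One very large signal inflates the slab and thereby hides another. This mechanism is the conditional Lindley paradox that Som, Hans and MacEachern (2016) found for mixtures of $g$-priors, and Theorem 8 shows that Cauchy-like slab tails do not remove it. There is no conflict with the risk bounds of Johnstone and Silverman (2004), which keep the slab fixed.

Together with Corollary 2, the theorem shows that the agreement between the horseshoe and this benchmark, observed in simulations by Carvalho et al., cannot hold uniformly in $\theta$.

## 5 Final Remarks

The warning about plug-in scales applies very unequally to the three priors. Under the horseshoe, plugging in costs at most about $2\log p$ in posterior regret, whatever the data, and no estimator has a smaller worst case to first order. Under the double-exponential prior the discrepancy can be a constant per coordinate. Under the discrete mixture it has no bound at all.

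The constant 2 is exact for regret. For the squared distance between the two horseshoe estimates, we have located the constant only between $4/\pi$ and 2. We have not proved that the probability in Theorem 7 has the largest possible order.

All results take the error variance as known and center the prior at zero. The double-exponential example of Carvalho et al. also has an unknown center, and uses the prior $d\tau/\tau$. We used the half-Cauchy prior of their simulations instead, because the marginal likelihood is positive at $\tau=0$, so that $d\tau/\tau$ gives an improper posterior.

## A Proofs

*Proof of Lemma 3(a).* By (4), $(1-\tau^2)M_0''=3\tau M_0'+M_0$. In terms of $k$, this reads

$$(1-\tau^2)(k+k^2-\dot k)=\tau^2(1-3k).$$

With $Q=\dot k-k(1-k)^2$, it becomes

$$(1-\tau^2)Q=k^2(3-k)-\tau^2(1-k)^3.$$

So $(1-\tau^2)Q$ has the sign of

$$U=\log\frac{k^2(3-k)}{\tau^2(1-k)^3},\qquad\text{where}\qquad\dot U=\frac{6\dot k}{k(1-k)(3-k)}-2.$$

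At a zero of $U$ with $\tau\ne1$, we have $Q=0$, and so $\dot U=-4k/(3-k)<0$.

At $\tau=1$ and $y=0$, the posterior of $u=\kappa$ is $\mathrm{Be}(1,1/2)$. By (3), $k=1/3$ and $\dot k=8/45$, so $U=0$ and $\dot U=-1/5$.

Every zero of $U$ is thus a strict downcrossing, and $\tau=1$ is the only one. It follows that $U$ has the sign of $1-\tau^2$, and hence that $Q\ge0$. □

*Proof of Lemma 3(b).* By the last form of (4), $M_0$ is analytic near the closed right half-plane and has positive real part there. Hence $\operatorname{Re}M_0^{-\gamma}$ is positive and harmonic in that half-plane, and continuous up to its boundary.

By the Herglotz representation, such a function is the Poisson integral of its boundary values plus a multiple of $\operatorname{Re}\tau$. The multiple is zero, because $M_0(\tau)^{-\gamma}=o(\tau)$ along the real axis.

Put $s=\sinh v$ and $\beta=\arctan(2v/\pi)$. Then $M_0(is)=(1-2iv/\pi)/\cosh v$. So $e^{\gamma x}=P[H_\gamma]$ with

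$$H_\gamma=(\cosh v\cos\beta)^\gamma\cos\gamma\beta .$$

Differentiation gives

$$\frac d{dv}\log\frac{F_y}{H_\gamma}=\frac{\tanh v}{\cosh^2v}\{2z-\Gamma(v)\},$$

where

$$\Gamma(v)=\cosh^2v\,\Big\{1+\gamma-\gamma\Big(1+\frac{\tan\gamma\beta}{\tan\beta}\Big)\omega(v)\Big\},\qquad\omega(v)=\frac{4v\coth v}{\pi^2+4v^2}.$$

It suffices to show that $\Gamma$ increases strictly to infinity. We use three facts.

1. The function $v\coth v=1+\sum_{n\ge1}2v^2/(v^2+n^2\pi^2)$ is concave in $v^2$, with initial slope $1/3<4/\pi^2$. So $\omega$ decreases from $4/\pi^2<1$.
2. The function $\omega\cosh^2v$ increases. Indeed, $v\coth v$ increases, and $\cosh^2v/(\pi^2+4v^2)$ has logarithmic derivative $2(1-\omega)\tanh v>0$.
3. For $0\le a\le1$, the ratio $\tan a\beta/\tan\beta$ is nonincreasing, with initial value $a$. This follows from $\sin2a\beta\ge a\sin2\beta$.

If $0\le\gamma\le1$, facts 1 and 3 show that the expression in braces is positive and nondecreasing. If $-1<\gamma<0$, write

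$$\Gamma=(1+\gamma)\cosh^2v+|\gamma|\Big(1-\frac{\tan|\gamma|\beta}{\tan\beta}\Big)\omega\cosh^2v,$$

and apply facts 2 and 3. □

*Proof of Lemma 6.* We establish three bounds for a single observation $y\ge0$.

(i) Given $\epsilon>0$, there is an $A\ge2$ such that $\alpha\ge A$ implies $(\partial_y\alpha)^2\le(2+\epsilon)\log_+(1/x)\,J$.

(ii) If $\alpha\le A$, then $0\le\partial_y\alpha\le C(1+x)^{-2}$.

(iii) If $\alpha\ge-3/4$, then $J\ge c(1+\alpha)(1+x)^{-2}$.

These imply the lemma. By (6), (i) and (ii),

$$\|\partial_xT_\tau\|^2\le(2+\epsilon)\log_+(1/x)(-L'')+Cp(1+x)^{-4}.$$

This is enough when $L'<-p/2$. Otherwise $\sum_i(1+\alpha_i)\ge p/2$, and the terms with $\alpha_i<-3/4$ contribute at most $p/4$ to this sum. Then (iii) gives $-L''\ge cp(1+x)^{-2}$, which absorbs the last term.

*Proof of (i).* By Lemma 3(a), $k$ is increasing. Since $\alpha\ge A$ forces $k<1/A$, we may make $\tau$ as small as we wish by taking $A$ large.

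We first show that $Ew\le R+5k$ for small $\tau$. By (3), $Ew-R=E(2u-\kappa)$. The function $2u-\kappa$ is positive for $w<w_0=\tau^2/(1-\tau^2)$ and nonpositive for $w>w_0$. Therefore

$$Ew-R=\frac{E_0\{(2u-\kappa)e^{zw}\}}{E_0e^{zw}}\le\frac{e^{zw_0}(k+E_0w)}{e^{zw_0}\Pr_0(w>w_0)}.$$

By (2), $E_0w\le2\tau/(\pi M_0)\sim k$. Also $\Pr_0(w>w_0)\to\Pr(\lambda>1)=1/2$. This proves the claim.

Since $\operatorname{Cov}(\kappa,u)\le Ew\,Eu$, equation (3) now gives

$$\partial_y\alpha\le2y\,Eu\,(\alpha+5).$$

Fix a small $\eta>0$. If $z\le(1+3\eta)\log(1/\tau)$, we use $2Eu=1-R\le1$. For larger $z$, split the integral in (2) at $\kappa=1-\eta$, and bound the normalizing integral below by $1/(2z)$. This gives

$$y\,Eu\le2yz\big\{\tau^2\eta^{-5/2}z^{-2}+\pi e^{-(1-\eta)z}/\tau\big\},$$

which tends to zero uniformly over these $z$ as $\tau\to0$. In both cases, for small $\tau$,

$$(\partial_y\alpha)^2\le2(1+3\eta)\log(1/\tau)\,(\alpha+5)^2.$$

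Finally, $J\ge(\alpha-1)^2$ and $\log(1/\tau)\sim\log(1/x)$. Taking $\eta$ small and then $A$ large proves (i).

*Proof of (ii).* At $\tau=0$, $\alpha=g-1$ tends to infinity with $y$. By continuity and monotonicity in $y$, there is a $\tau_0>0$ such that $y$ is bounded on the set $\{\tau\le\tau_0,\ \alpha\le A\}$. Smoothness bounds $\partial_y\alpha$ there.

For $\tau\ge\tau_0$, $k$ is bounded below, and (3) gives

$$\partial_yR\le2y\,E\kappa\,E(1-u).$$

By (2), the posterior of $\kappa$ decreases stochastically in $\tau$. Comparison with $\tau_0$ yields

$$E\kappa^j\le C(1+z)^{-j},\qquad j=1,2.\tag{12}$$

So $\partial_yR\le C/(1+y)$. This suffices if $\tau\le2$ or $z>\tau$.

Suppose instead that $\tau>2$ and $z\le\tau$. The range $\kappa\le1/\tau$ shows that the integral in (2) is at least $e^{-1}\tau^{-2}\log(1+\tau)$. With an extra factor $\kappa$ in the integrand, it is at most $C\tau^{-2}/(1+z)$. With an extra factor $1-u$, it is at most

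$$\int_0^1(1-\kappa+\tau^2\kappa)^{-2}d\kappa=\tau^{-2}.$$

Hence $\partial_yR\le C/\log^2(1+\tau)\le C(1+x)^{-2}$.

*Proof of (iii).* First restrict to $\tau\le T$, and define $\eta>0$ by $1+2\eta=1/k(T)$. If $\alpha\ge1+\eta$, the bound follows from $J\ge(\alpha-1)^2$.

For each $\tau\le T$, $\alpha$ increases in $y$ to a limit of at least $1+2\eta$. The set $\{\tau\le T,\ -3/4\le\alpha\le1+\eta\}$ is therefore compact, and it excludes $y=0$. By Proposition 5, $J$ has a positive minimum on it.

It remains to show that $\liminf x^2J>0$ along any sequence with $\tau\to\infty$ and $\alpha\ge-3/4$. Passing to a subsequence, assume that $\zeta=z/\tau^2$ converges to some $\zeta_\infty\in[0,\infty]$. Put $\rho=\tau^2\kappa$. Then $u=\rho/(1-\kappa+\rho)$, and the posterior density of $\rho$ on $(0,\tau^2)$ is proportional to

$$e^{-\zeta\rho}(1-\kappa)^{-1/2}(1-\kappa+\rho)^{-1}.$$

*Case $0<\zeta_\infty<\infty$.* This density converges in total variation to one proportional to $e^{-\zeta_\infty\rho}/(1+\rho)$. Dominated convergence applies on $\kappa\le1/2$, and the remaining mass is $O(e^{-z/2})$. By (3), $\dot R$ converges to the second derivative in $\log\tau$ of $\log P[s^{-1}e^{-\zeta_\infty/s^2}]$, evaluated at $\tau=1$.

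That derivative is negative. To see this, let $\gamma\in(-1,1)$ be the corresponding first derivative. We have $P[s^\gamma]\propto\tau^\gamma$, and $s^{-1-\gamma}e^{-\zeta_\infty/s^2}$ is unimodal. So Lemma 4 applies to $s^{-1}e^{-\zeta_\infty/s^2}-bs^\gamma$, with $b$ chosen to give a double zero at $\tau=1$. Since $\dot k\to0$, (5) shows that $J$ has a positive limit.

*Case $\zeta_\infty=0$.* The mean $Eu$ decreases in $z$, and its limit in the previous case tends to 1 as $\zeta_\infty\downarrow0$. Hence $Eu\to1$ and $\alpha\to-1$, which is excluded.

*Case $\zeta_\infty=\infty$.* Here $\rho/(1+\rho)\le u\le\rho$, and (12) gives $Eu^2\le E\rho^2\le C/\zeta^2$. The event $\rho\le1$ thus has probability tending to one. On this event the unnormalized density is within a factor of 2 of $e^{-\zeta\rho}$, so $Eu\ge c/\zeta$.

By (3), $R\to1$ and eventually $\dot R\le0$. Equation (5) and Lemma 3(a) then give

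$$k^2J\ge R(1-k)^2\sim x^{-2}.\qquad\square$$
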